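# First return in the critical random matrix ensemble: which fractal dimension sets the exponent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle starts at one site of the critical power-law random banded matrix ensemble (unitary class, on a ring of $N$ sites), and a detector watches that site. We determine the averaged probability of no detection up to time $t$, for every fixed coupling $b>0$ and $N\ge t(\ln t)^C$. Up to powers of $\ln t$, it equals $t^{-1/2}$ times the mean $\ell^1$ norm of an eigenvector of the $t\times t$ matrix. So whenever the fractal dimensions exist, the decay exponent is $(1-d_{1/2})/2$. This is at most half of the value $1-d_2$ that classical renewal theory derives from Chalker's return probability.

---

At an Anderson transition the eigenfunctions are neither localized nor evenly spread, and their moments are described by a continuum of fractal dimensions $d_q$ [1]. For a one-dimensional system of $N$ sites one writes

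$$I_q(N)=\frac1N\sum_{n,x}\langle|\psi_n(x)|^{2q}\rangle\propto N^{-d_q(q-1)} .\tag{1}$$

Chalker and Daniell [2] proposed that one of these dimensions also governs the dynamics. The probability of finding a particle at its starting point at time $t$ should behave as $I_2(N)$ at $N\sim t$, that is, as $t^{-d_2}$. Kravtsov, Ossipov, Yevtushenko and Cuevas [3] confirmed this for the critical random matrix ensemble, to second order in the coupling $b$.

For a classical walk, the return probability determines the time of *first* return. If it decays as $t^{-d_2}$ with $0<d_2<1$, the renewal equation makes the probability of no return decay as $t^{-(1-d_2)}$. A quantum particle has to be watched by a detector, and the renewal equation then connects amplitudes rather than probabilities [4]. We therefore ask whether the first return obeys a scaling law of its own, and which dimension enters it.

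We have not found this question treated for critical states, but several earlier results are close to it.

- First detection has been related to power-law singularities of continuous spectral densities [5].
- The total probability of no return was discussed near the Anderson transition in [6], and time-dependent reflection was studied numerically in [7].
- Moments of Wigner delay times have been connected with the $d_q$ through the $\sigma$-model and numerics [8].
- Field theory predicts that the exponents of the moments of a point-contact conductance stop changing at $q=1/2$ [1,9], the symmetry point of the multifractal spectrum [10]. This is the closest idea. Theorem 2 below proves a one-contact version of it.

The expansion in $b$ does not reach this point, because the first coefficient of $d_q$ has a pole at $q=1/2$ [11]. Rigorous work on power-law and ultrametric matrices [12] has addressed other regimes. Our argument uses no small parameter.

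We consider the critical ensemble [13] on a ring with sites $-N/2<x\le N/2$. The Hermitian matrix $H$ has independent centred Gaussian entries, real on the diagonal and circular complex off it, with

$$v_{xy}=\langle|H_{xy}|^2\rangle=\frac{b^2/2}{b^2+\operatorname{dist}(x,y)^2}.\tag{2}$$

Here dist is the length of the shorter arc. All sites are equivalent, so $I_q(N)=\sum_n\langle|\psi_n(0)|^{2q}\rangle$.

The particle starts in the state $e_0$ at site $0$. The detector either absorbs there with strength $\gamma>0$, or measures the occupation of the site at intervals $\tau>0$. With $\mathcal H=H-i\gamma e_0e_0^*$, the probability of no detection is, respectively,

$$S_N(t)=\big\langle\|e^{-it\mathcal H}e_0\|^2\big\rangle\quad\text{or}\quad S_N(t)=\big\langle\|[(1-e_0e_0^*)e^{-i\tau H}]^{\lfloor t/\tau\rfloor}e_0\|^2\big\rangle .$$

**Theorem 1.** *Fix $b>0$ and either detector. There is a constant $C$ such that, for all integers $t\ge C$ and $N\ge t(\ln t)^C$,*

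$$(\ln t)^{-C}\le\frac{S_N(t)}{t^{-1/2}I_{1/2}(t)}\le(\ln t)^C .\tag{3}$$

We neither assume nor prove that the exponents in Eq. (1) exist. If they do, then $S_N(t)=t^{-\theta+o(1)}$ with

$$\theta=\frac{1-d_{1/2}}2\le\frac{1-d_2}2 .\tag{4}$$

The inequality is Hölder's, $I_{1/2}^2I_2\ge I_1^3$. The classical value $1-d_2$ is thus wrong whenever $d_2<1$.

Since the dimensions may depend on energy, we also prove a version at fixed $E$. Throughout, $t$ is a large integer, $N\ge t$, and

$$\ell=\ln t,\qquad\eta=1/t,\qquad z=E+i\eta .$$

We write $X\prec Y$ for $X\le\ell^CY$, and $X\approx Y$ if also $Y\prec X$. Define

$$G=(\mathcal H-z)^{-1},\qquad T=\gamma\eta\|Ge_0\|^2,\qquad I_q(N;E)=\frac N2\Big\langle\sum_{|E_n-E|\le1/N}|\psi_n(0)|^{2q}\Big\rangle .$$

Then $\int I_q(N;E)\,dE=I_q(N)$. The number $4T=1-|1+2i\gamma G_{00}|^2\le1$ is the transmission from a lead at the origin into a uniform bath of strength $\eta$. For the absorbing detector, Plancherel's identity gives

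$$\mathcal N(t):=\int_0^\infty e^{-2s/t}S_N(s)\,ds=\frac t{2\pi\gamma}\int\langle T\rangle\,dE .\tag{5}$$

**Theorem 2.** *Fix $b,\gamma,K>0$. Uniformly for $N\ge t$ and $|E|\le E_*:=(K\ln\ell)^{1/2}$,*

$$\langle T\rangle\approx\langle\sqrt T\rangle\approx t^{-1/2}I_{1/2}(t;E).\tag{6}$$

The two theorems require four facts:

(i) $\langle\sqrt T\rangle\prec\langle T\rangle$;

(ii) $\langle\sqrt T\rangle$ is the same for all $N\ge t$, up to logarithms;

(iii) at $N=t$, the right side of Eq. (6) lies between these two moments, up to logarithms;

(iv) the energies $|E|>E_*$ contribute little to $I_{1/2}$.

The main one is (i), and its mechanism is resonant tunnelling [14]. At every length scale, $T$ is bounded by the product of an inner and an outer transmission. At some scale the two are comparable, and each is then at least of order $\sqrt T$. A level living on that scale transmits almost perfectly over a fraction $\sqrt T$ of the level spacing.

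We first fix conventions. The constants $c,C$ depend only on $b,\gamma,\tau,K$. An event holds *overwhelmingly* if it fails with probability at most $e^{-c\ell^2}$; intersections of $t^C$ such events are again overwhelming. In inequalities between averages we omit additive terms smaller than every power of $t$. This is harmless, because the quantities finally compared are $\succ t^{-1/2}$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

A *weight* is a deterministic diagonal matrix $u\ge0$. For a matrix $A$ with $\operatorname{Im}A\le0$, put

$$g=g(A,u)=u^{1/2}(A-iu)^{-1}u^{1/2}.$$

The Ward identity $\operatorname{Im}B^{-1}=-B^{*-1}(\operatorname{Im}B)B^{-1}=-B^{-1}(\operatorname{Im}B)B^{*-1}$ gives $g^*g\le\operatorname{Im}g$, and hence $\|g\|\le1$. If $U$ is diagonal with $|U|\le\nu u$, the resolvent identity then gives, for any $B$,

$$\|u^{1/2}(A-iu)^{-1}B\|_2\le(2+\nu)\,\|u^{1/2}(A+U)^{-1}B\|_2 .\tag{7}$$

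The same holds with the factors in the opposite order. If $\operatorname{Im}B\le-\eta$, we integrate $\partial_\epsilon(B-i\epsilon)^{-1}=i(B-i\epsilon)^{-2}$ and use the Cauchy–Schwarz and Ward relations to get

$$\|u^{1/2}B^{-1}u^{1/2}\|_1\le\operatorname{tr}u+\int_0^1\operatorname{tr}\big[u\operatorname{Im}(B-i\epsilon)^{-1}\big]\frac{d\epsilon}{\eta+\epsilon}.\tag{8}$$

Call $A=H'-E-i\Gamma$ *admissible* if $\Gamma\ge\eta$ is a weight and $H'$ is a Gaussian matrix like $H$, on a subset of the ring, with diagonal variances in $[\frac14,\frac12]$ and off-diagonal variances at most $v_{xy}$. Our first lemma applies Wegner's averaging [15] under an exponential tilt.

**Lemma 1.** *Let $A$ be admissible, $u$ a weight, and $X=\operatorname{tr}\operatorname{Im}g$.*

*(a) Overwhelmingly, $X\le C\operatorname{tr}u+\ell^2$ and $\|g\|_1\le C\ell(\operatorname{tr}u+\ell^2)$.*

*(b) If $\Gamma+u\le C$, then $\ln\langle e^{-X}\rangle\le-ce^{-CE^2}\operatorname{tr}u$.*

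*Proof.* Let $\mathcal G=(A-iu)^{-1}$, and let a superscript $(x)$ denote deletion of site $x$. Deletion changes $g$ by a rank-one matrix of norm at most 2, so $|X-X^{(x)}|\le2$.

Let $\langle\cdot\rangle_s$ be the normalized average with weight $e^{sX}$, where $|s|\le1$. Under it, the conditional density of $H'_{xx}$ given all other entries is within a factor $e^4$ of the Gaussian one. With $h$ the off-diagonal part of column $x$,

$$\mathcal G_{xx}=\frac1{H'_{xx}-E-i(\Gamma_x+u_x)-\Sigma},\qquad\Sigma=h^*\mathcal G^{(x)}h .$$

The integral of $\operatorname{Im}\mathcal G_{xx}$ over $H'_{xx}$ is $\pi$, so $\langle X\rangle_s\le C\operatorname{tr}u$. Since $\partial_s\ln\langle e^{sX}\rangle=\langle X\rangle_s$, we get $\ln\langle e^X\rangle\le C\operatorname{tr}u$. By Jensen's inequality, the same bound holds for the integral in Eq. (8), with $B=A-iu$, divided by $\ln(1+t)$. Markov's inequality gives (a).

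For (b), it is enough to show that $|\Sigma|\le C$ with tilted probability at least $\frac12$. Then $\langle\operatorname{Im}\mathcal G_{xx}\rangle_s\ge ce^{-CE^2}$, and we integrate over $-1\le s\le0$.

At the cost of a factor $e^4$ in probabilities, we may use the tilt $e^{sX^{(x)}}$. Under it, $h$ is independent of the minor, whose diagonal entries still have bounded conditional densities. Let $v$ be the diagonal matrix of variances of $h$. Given the minor, $\Sigma$ has mean $\sum_yv_y\mathcal G^{(x)}_{yy}$ and variance $\|v^{1/2}\mathcal G^{(x)}v^{1/2}\|_2^2$.

The mean has a bounded moment of order $2/3$, because each $\mathcal G^{(x)}_{yy}$ does and $\sum_yv_y^{2/3}\le C$. For the variance, put $g'=g((A-iu)^{(x)},\delta v)$. Averaging over diagonal entries as above, $\|g'\|_2^2$ has tilted mean at most $C\delta$. Whenever $\|g'\|_2\le\frac12$,

$$\delta\,\|v^{1/2}\mathcal G^{(x)}v^{1/2}\|_2=\|g'(1+ig')^{-1}\|_2\le1 .$$

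So $\Sigma$ is tight, uniformly in all parameters. ∎

The lower bound on $\langle\operatorname{Im}\mathcal G_{xx}\rangle$ did not use $\Gamma\ge\eta$. Letting the absorption tend to zero bounds the density of states from below:

$$I_{1/2}(t;E)\ge I_1(t;E)\ge ce^{-CE^2}.\tag{9}$$

**Lemma 2.** *Let $A$ be admissible and $u>0$ a weight. Let $W$ be a Hermitian matrix with independent centred Gaussian entries, circular off the diagonal and independent of $A$. Suppose that $\langle|W_{xy}|^2\rangle\le\sigma^2u_xu_y$ and $\sigma^2\ell^2(\operatorname{tr}u+\ell^2)\le C$. Put $G_0=(A-iu)^{-1}$ and $G_1=(A+W-iu)^{-1}$, and let $B,B'$ depend only on $A$.*

*Then, overwhelmingly, the norms $\|u^{1/2}G_jB'\|_2$ for $j=0,1$ agree within a factor 2, so do the norms $\|BG_ju^{1/2}\|_2$, and*

$$\|B(G_1-G_0)B'\|_2\le\|BG_1u^{1/2}\|_2\,\|u^{1/2}G_1B'\|_2 .\tag{10}$$

*Proof.* Let $\tilde W=u^{-1/2}Wu^{-1/2}$. For a matrix $Z$ of independent standard Gaussians, $\langle\|MZM'\|_2^2\rangle=\|M\|_2^2\|M'\|_2^2$. Chevet's inequality [16] gives

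$$\langle\|MZM'\|\rangle\le C(\|M\|_2\|M'\|+\|M\|\|M'\|_2).$$

Raising variances can only increase the mean of a norm, so the corresponding upper bounds hold for $\tilde W/\sigma$ up to constants. By Gaussian concentration [16], either norm of $M\tilde WM'$ overwhelmingly exceeds its mean by at most $\sigma\ell\|M\|\|M'\|$.

Factor $g=PQ$ with $\|P\|,\|Q\|\le1$ and $\|P\|_2^2=\|Q\|_2^2=\|g\|_1$. Put $F=BG_0u^{1/2}$ and $F'=u^{1/2}G_0B'$. By Lemma 1(a), the four quantities

$$\|Q\tilde WP\|,\qquad\frac{\|Q\tilde WF'\|_2}{\|F'\|_2},\qquad\frac{\|F\tilde WP\|_2}{\|F\|_2},\qquad\frac{\|F\tilde WF'\|_2}{\|F\|_2\|F'\|_2}$$

are overwhelmingly at most $C\ell^{-1/2}$. With $Y=(1+Q\tilde WP)^{-1}$, the claims follow from

$$u^{1/2}(G_1-G_0)B'=-PYQ\tilde WF',\qquad B(G_1-G_0)u^{1/2}=-F\tilde WPYQ,$$

$$B(G_1-G_0)B'=-F\tilde WF'+F\tilde WPYQ\tilde WF' .\qquad∎$$

We now introduce length scales. For an integer $1\le R\le t/8$, let

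$$w(x)=w_R(x)=\frac R{R^2+x^2},\qquad1\le\operatorname{tr}w\le C .$$

For a half-integer $m\in[R,2R]$, let $r_x=\big||x|-m\big|$ and $\kappa_m(x)=m/[r_x(r_x+m)]$. With a bar denoting the average over $m$, direct summation gives

$$\operatorname{tr}\kappa_m\le C\ell,\qquad\kappa_m\ge cw,\qquad\overline{\kappa_m}\le C\ell w .\tag{11}$$

If $|x|<m<|y|$, then $\operatorname{dist}(x,y)\ge r_x+r_y$ and $\kappa_m(x)\kappa_m(y)\ge\frac14(r_x+r_y)^{-2}$. Hence

$$v_{xy}\le2b^2\kappa_m(x)\kappa_m(y).\tag{12}$$

Lemma 2 therefore applies to the matrix $W$ of all bonds crossing the cut $|x|=m$, with the weight $u_m=\ell^3\kappa_m$ and $\sigma=C\ell^{-3}$.

**Lemma 3.** *Let $A=H-E-i\Gamma$ be admissible, and let $B$ be deterministic with range supported in $|x|\le R$. Put $\beta=\eta\|(A-iw)^{-1}w^{1/2}\|_2^2$. Then, overwhelmingly, $\beta\prec1$ and*

$$\eta\|A^{-1}B\|_2^2\prec(\beta+\eta R)\,\|w^{1/2}A^{-1}B\|_2^2 .\tag{13}$$

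*Proof.* The Ward identity gives $\beta\le\operatorname{tr}\operatorname{Im}g(A,w)$, which is $\prec1$ by Lemma 1(a). The sites $|x|\le2R$ account for the term $\eta R$, since $1\le5Rw$ there.

Let $\Theta$ project on $|x|>2R$, and put $\hat G=(A-iw)^{-1}$ and $G_1=(A-iw-iu_m)^{-1}$. Let $G_0$ be $G_1$ with the bonds across the cut removed, so that $\Theta G_0B=0$. Equation (10), the identity $\hat G=G_1-iG_1u_m\hat G$ and Eq. (7) give

$$\|\Theta\hat GB\|_2\le C\,\|\hat Gu_m^{1/2}\|_2\,\|u_m^{1/2}\hat GB\|_2 .$$

Average over $m$ by the Cauchy–Schwarz inequality. The squared norms are linear in $u_m$, so Eq. (11) yields

$$\|\Theta\hat GB\|_2\prec\|\hat Gw^{1/2}\|_2\,\|w^{1/2}\hat GB\|_2 .$$

Finally use $A^{-1}=\hat G-i\hat GwA^{-1}$ and Eq. (7) once more. ∎

The inner and outer transmissions at scale $R$ are defined by

$$G_R=(\mathcal H-z-iw_R)^{-1},\qquad\alpha_R=\gamma\|w_R^{1/2}G_Re_0\|^2\le1,\qquad\beta_R=\eta\|G_Rw_R^{1/2}\|_2^2 .$$

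By Eq. (7), each changes by at most a constant factor when $R$ is doubled, or when $H$ is shifted by $\lambda w_R$ with $|\lambda|\le1$. The next lemma says that every scale carries a level near $E$.

**Lemma 4.** *Let $|E|\le E_*$. There is a power $L$ of $\ell$ such that, for $L\le R\le t/8$, overwhelmingly $\|w^{1/2}G_Rw^{1/2}\|_2\succ1$. In particular, $\beta_R\succ\eta R$.*

*Proof.* Let $u=Lw\le1$, let $u_0$ be its restriction to $|x|\le R$, and put $\mathcal G=(\mathcal H-z-iu)^{-1}$. Apply Lemma 1(b) to the weight $u_0$, with $u-u_0$ included in $\Gamma$. Since $\operatorname{tr}u_0\ge L$, a large enough $L$ gives, overwhelmingly,

$$2\le\operatorname{tr}(u_0\operatorname{Im}\mathcal G)=\|u^{1/2}\mathcal Gu_0^{1/2}\|_2^2+\eta\|\mathcal Gu_0^{1/2}\|_2^2+\gamma\|e_0^*\mathcal Gu_0^{1/2}\|^2 .$$

The third term is at most $\gamma\operatorname{Im}\mathcal G_{00}\le1$. The second is $\prec$ the first, by Lemma 3. So $\|u^{1/2}\mathcal Gu^{1/2}\|_2\succ1$, and Eq. (7) transfers this bound to $G_R$. The last claim uses $w\le1/R$. ∎

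We also need to shift the diagonal. If $U$ is deterministic, real and diagonal with $\operatorname{tr}U^2\le\ell^{-2}$, then

$$c\langle\Phi(H)\rangle\le\langle\Phi(H+U)\rangle\le C\langle\Phi(H)\rangle\qquad\text{for }0\le\Phi\le t^C,\tag{14}$$

up to the omitted terms. Indeed, the ratio of the two densities is $\exp(2\sum_xU_xH_{xx}-\operatorname{tr}U^2)$, and its exponent is overwhelmingly bounded under either law.

**Lemma 5.** *Let $u>0$ be a weight with $\operatorname{tr}u\prec1$. Suppose that $0\le Y(H)\le1$ changes by at most a constant factor under shifts $\lambda u$ with $|\lambda|\le1$. Then*

$$\big\langle Y\|u^{1/2}Ge_0\|\big\rangle\prec\big\langle Y\|u^{1/2}(\mathcal H-z-iu)^{-1}e_0\|\big\rangle .$$

*Proof.* Put $A=\mathcal H-z$ and $k(\lambda)=u^{1/2}(A-\lambda u)^{-1}u^{1/2}$. By Eq. (14), we may average the left side over shifts $|\lambda|\le\ell^{-C}$. We have

$$u^{1/2}(A-\lambda u)^{-1}=[1+(\lambda-i)k(\lambda)]\,u^{1/2}(A-iu)^{-1},$$

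so it suffices to show that overwhelmingly $\int_{-1}^1\|k(\lambda)\|\,d\lambda\prec1$.

The function $h=\operatorname{tr}\operatorname{Im}k$ is positive and harmonic in the upper half-plane. Hence $\int_{-1}^1h(\lambda+iy)\,d\lambda\le Ch(i)$ for $0\le y\le1$. From $k'=k^2$ and the Ward identity,

$$\|k(\lambda)\|\le1+\int_0^1\frac{h(\lambda+iy)}{y+\eta/\|u\|}\,dy .$$

The required integral is thus at most $2+C\ell h(i)$, and $h(i)\prec1$ by Lemma 1(a). ∎

We come to the resonance. Its proof uses unitary invariance to treat an arbitrary vector as a lattice site, a device also used in [17].

**Lemma 6.** *Let $|E|\le E_*$. There is a power $R_0\ge L$ of $\ell$ such that $\langle\min(\alpha_R,\beta_R)\rangle\prec\langle T\rangle$ for $R_0\le R\le t/8$.*

*Proof.* We have $(|x|+|y|)^2w(x)w(y)\le1$, and therefore

$$v_{xy}\ge c\,w(x)w(y).\tag{15}$$

So we can write $H=H_0+\sigma w^{1/2}Zw^{1/2}$, where $\sigma=\ell^{-2}$ and $Z$ is a GUE matrix with entries of unit variance, independent of $H_0$. Put

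$$M=w^{-1/2}(\mathcal H-z)w^{-1/2}=M_0+\sigma Z,\qquad k(\lambda)=(M-\lambda)^{-1}.$$

Then $-\operatorname{Im}M=aa^*+D^2$, with $a=\gamma^{1/2}w^{-1/2}e_0$ and $D=(\eta/w)^{1/2}$. In this notation

$$\alpha_R=\|k(i)a\|^2,\qquad\beta_R=\|Dk(i)\|_2^2 .$$

For real $\lambda$, the quantity $T(\lambda)=\|Dk(\lambda)a\|^2$ is the value of $T$ for the matrix $H-\lambda w$.

*Choice of a level.* Let $\alpha^0,\beta^0$ be the values of $\alpha_R,\beta_R$ for $H_0$. Let $\varphi$ be a unit vector on which $g_0=(M_0-i)^{-1}$ attains its norm, and put $f(\lambda)=\varphi^*k(\lambda)\varphi$. Lemmas 1, 2 and 4 give an overwhelming event $\Omega$ on which $\alpha_R,\beta_R$ agree with $\alpha^0,\beta^0$ within a factor 4, and

$$\operatorname{Im}f(i)\ge\|k(i)\varphi\|^2\ge\tfrac14\|g_0\|^2\ge\frac{\|g_0\|_2^4}{4\|g_0\|_1^2}\ge\frac1\Lambda .$$

Here $\Lambda$ is a power of $\ell$, the same for all $R\ge L$. We take $R_0=L\Lambda^2\ell^3$.

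Since $\int\operatorname{Im}f\,d\lambda=\pi$, Poisson's formula gives $\int_{-\Lambda}^\Lambda\operatorname{Im}f\,d\lambda\ge1/\Lambda$ on $\Omega$. Let $\varrho(\lambda)$ equal $\operatorname{Im}f(\lambda)$ where $|f(\lambda)|\ge\epsilon:=1/(4\Lambda^2)$, and zero elsewhere. Then

$$\int_{-\Lambda}^\Lambda\varrho\,d\lambda\ge\frac1{2\Lambda}\qquad\text{on }\Omega .\tag{16}$$

Now fix an $H_0$ for which $\Omega$ has conditional probability at least $\frac12$; such $H_0$ form an overwhelming set. The matrix $Z$ splits into three independent parts: the real standard Gaussian $s=\varphi^*Z\varphi$, a complex standard Gaussian column $\xi\perp\varphi$, and a minor.

*Transmission through the level.* Let $k^\perp$ be the inverse of the compression of $M-\lambda$ to $\varphi^\perp$, extended by zero. Schur's formula reads

$$k=k^\perp+f\chi\tilde\chi^*,\qquad\chi=\varphi-k^\perp M\varphi,\qquad\tilde\chi^*=\varphi^*-\varphi^*Mk^\perp .$$

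Only $f$ depends on $s$, and $1/f-\sigma s$ does not. Define the widths

$$\Gamma_1=|\tilde\chi^*a|^2,\qquad\Gamma_2=\|D\chi\|^2,\qquad\Gamma_0=|\chi^*a|^2+\Gamma_2 .$$

The Ward identity gives $\operatorname{Im}f=\Gamma_0|f|^2$. The vector $Dka$ is affine in $f$, so the average over $s$ satisfies $\langle T(\lambda)\rangle_s\ge\Gamma_1\Gamma_2\operatorname{Var}_sf$.

Let $f'$ be the value of $f$ at an independent copy $s'$. If $|f|\ge\epsilon$ and $|s-s'|\ge1$, then

$$|f-f'|=\sigma|s-s'||f||f'|\ge|f|\,\frac{\sigma|s-s'|}{\epsilon^{-1}+\sigma|s-s'|}\ge\tfrac12\sigma\epsilon|f| .$$

Consequently $\operatorname{Var}_sf\succ\langle\varrho\rangle_s/\Gamma_0$.

To control $\Gamma_0$, place the identity $k-k^*=2ik^*(aa^*+D^2)k$ between $\varphi^*$ and $a$:

$$f\,\tilde\chi^*a=\bar f\,\big[(1+2ia^*ka)\,\chi^*a+2i(D\chi)^*Dka\big].$$

Since $|1+2ia^*ka|^2=1-4T(\lambda)$, this gives $\sqrt{1-4T(\lambda)}\,|\chi^*a|\le\sqrt{\Gamma_1}+\sqrt{\Gamma_2}$. So either $T(\lambda)\ge\frac18$ for every $s$, or $\Gamma_0\le5(\Gamma_1+\Gamma_2)$. As $\langle\varrho\rangle_s\le2/\sigma$, in both cases

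$$\langle T(\lambda)\rangle_s\succ\min(\Gamma_1,\Gamma_2,1)\,\langle\varrho(\lambda)\rangle_s .\tag{17}$$

*Lower bounds on the widths.* We have $(M-\lambda)k^\perp=1-\varphi\tilde\chi^*$ and $k^\perp(M-\lambda)=1-\chi\varphi^*$. Multiplying these by $k(i)$ gives, for $|\lambda|\le\Lambda$,

$$\sqrt{\alpha_R}\le(2+\Lambda)\|k^\perp a\|+\sqrt{\Gamma_1},\qquad\sqrt{\beta_R}\le(2+\Lambda)\|Dk^\perp\|_2+\sqrt{\Gamma_2}.\tag{18}$$

For any matrix $Y$ and vector $y$, Gaussian integration gives

$$\langle e^{-\|y+Y\xi\|^2}\rangle\le\frac1{\det(1+Y^*Y)}\le\|Y\|_2^{-2}.$$

By scaling, the event $\|y+Y\xi\|^2<\nu\|Y\|_2^2$ has probability at most $3\nu$. Hence

$$\Gamma_1\ge\nu\sigma^2\|k^\perp a\|^2,\qquad\Gamma_2\ge\nu\sigma^2\|Dk^\perp\|_2^2$$

outside an event $\Omega_\lambda$, which has probability at most $6\nu$ and does not involve $s$.

Take $\nu=\sigma/(200\Lambda^2)$. On $\Omega\setminus\Omega_\lambda$, Eq. (18) shows that $\Gamma_1\succ\alpha^0$ and $\Gamma_2\succ\beta^0$. Equations (16) and (17) now give

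$$\int_{-\Lambda}^\Lambda\langle T(\lambda)\rangle_Z\,d\lambda\succ\min(\alpha^0,\beta^0)\Big[\frac1{4\Lambda}-2\Lambda\cdot6\nu\cdot\frac2\sigma\Big]\succ\min(\alpha^0,\beta^0).$$

Average over $H_0$. Since $\Lambda^2\operatorname{tr}w^2\le C\Lambda^2/R\le\ell^{-2}$, Eq. (14) bounds $\langle T(\lambda)\rangle$ by $C\langle T\rangle$. ∎

**Proof of (i).** Let $|E|\le E_*$, and let $R$ run over the powers of 2 in $[R_0,t/8]$. The pointwise statements below hold overwhelmingly.

At the largest scale, Lemma 4 gives $\beta_R\succ1\ge\alpha_R$. At the smallest scale we use $\alpha_R\ge\gamma|(G_R)_{00}|^2/R$ and

$$1/(G_R)_{00}=H_{00}-z-i\gamma-i/R-\xi^*g'\xi .$$

Here $g'$ is the matrix $g(\mathcal H-z,w)$ for the ring without site 0. The variables $\xi_y=H_{y0}/\sqrt{w(y)}$ are independent of $g'$ and have variances at most $R$. The singular value decomposition and Lemma 1(a) give $|\xi^*g'\xi|\le R\ell^2\|g'\|_1\prec1$. So $\alpha_R\succ1\succ\beta_R$ at the smallest scale.

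The ratio $\alpha_R/\beta_R$ changes by a bounded factor from one scale to the next. Hence $\alpha_R\approx\beta_R$ at some scale. At that scale,

$$\sqrt{\beta_R}\prec Y_R:=\frac{\min(\alpha_R,\beta_R)}{\sqrt{\alpha_R}} .$$

Lemmas 3 and 4 give $T\prec\beta_R\|w_R^{1/2}Ge_0\|^2$ at every scale. Applying Lemma 5 and then Lemma 6,

$$\langle\sqrt T\rangle\prec\sum_R\big\langle Y_R\|w_R^{1/2}Ge_0\|\big\rangle\prec\sum_R\langle\min(\alpha_R,\beta_R)\rangle\prec\langle T\rangle .\qquad∎$$

**Proof of (ii).** Here $E$ is arbitrary. Take $R=\lfloor t/8\rfloor$. Let $y_m$ be the norm $\|u_m^{1/2}(\mathcal H-z-iu_m)^{-1}e_0\|$ computed with the bonds across the cut $m$ removed. It involves only sites with $|x|<t/4$, so its law does not depend on $N\ge t$. By Lemma 2, restoring the bonds overwhelmingly changes it by at most a factor 2.

Lemma 3, Eq. (11) and Lemma 5 give

$$\langle\sqrt T\rangle\prec\langle\|u_m^{1/2}Ge_0\|\rangle\prec\langle y_m\rangle$$

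for every $m$. Conversely, Eqs. (7) and (11) give $\overline{y_m}\prec\|w^{1/2}Ge_0\|\le C\sqrt T$. Thus $\langle\sqrt T\rangle\approx\langle\overline{y_m}\rangle$ for all $N\ge t$. ∎

**Proof of (iii).** Let $F(z)=e_0^*(H-z)^{-1}e_0$. Then $T=\gamma\operatorname{Im}F/|1-i\gamma F|^2$. Also $F=1/(H_{00}-\zeta)$, where $\zeta$ is independent of $H_{00}$ and $\operatorname{Im}\zeta\ge\eta$. Averaging over $H_{00}$ alone, for any $N$ and $E$,

$$\langle\sqrt{\operatorname{Im}F}\rangle_{00}\le C\ell\,\frac{\sqrt{\operatorname{Im}\zeta}}{1+|\zeta|}\le C\ell\,\langle\sqrt T\rangle_{00},\qquad\langle T\rangle_{00}\le\frac{C\operatorname{Im}\zeta}{(1+|\zeta|)^2}.\tag{19}$$

Now let $N=t$. By Lemma 1(a) with $u=\Gamma=\eta$, the number of eigenvalues within $\eta$ of $E$ is overwhelmingly $\prec1$. The Cauchy–Schwarz inequality and Eq. (19) give

$$\eta^{1/2}I_{1/2}(t;E)\prec\langle\sqrt{\operatorname{Im}F}\rangle\prec\langle\sqrt T\rangle .\tag{20}$$

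For the other direction we show that, for any interval $J$ of length at most $2t$,

$$\int_JT\,dE\le C\eta+C\ell\sum_{E_n\in J}\min(|\psi_n(0)|^2,\eta).\tag{21}$$

Write $F=F_1+F_2$, where $F_1$ collects the poles in $J$ with $|\psi_n(0)|^2\le\eta$. Let $T_2$ be $T$ computed from $F_2$. Since $T$ is a Lipschitz function of $F$ in the upper half-plane, $T\le T_2+\gamma|F_1|$. The integral of $|F_1|$ is at most $C\ell$ times the total weight of its poles.

Next, $F_2=e^*(H-z)^{-1}e$ for a projection $e$ of $e_0$, so $T_2=\gamma\eta\|(H-i\gamma ee^*-z)^{-1}e\|^2$. Equation (7) with $u=\eta$ gives

$$T_2\le4\eta\,\frac{\gamma F_2'(E)}{1+\gamma^2F_2(E)^2}=4\eta\,\frac d{dE}\arctan\gamma F_2(E).$$

The poles of $F_2$ cut $J$ into subintervals, and each contributes at most $4\pi\eta$. This proves Eq. (21).

Take $J$ centred at $E$, with length $\omega=1/(\ell\sqrt t)$. By Eq. (14), both $\langle T\rangle$ and $I_{1/2}(t;E)$ change by bounded factors under energy shifts up to $\omega$. Since $\min(x^2,\eta)\le\eta^{1/2}x$ and $\eta/\omega=\ell\eta^{1/2}$, we obtain

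$$\langle T\rangle\prec\eta^{1/2}\,[1+I_{1/2}(t;E)].$$

For $|E|\le E_*$, Eq. (9) absorbs the first term. Together with Eq. (20), (i) and (ii), this proves Theorem 2. ∎

**Proof of (iv).** We show that, for $K$ large enough,

$$\int_{|E|>E_*}I_{1/2}(t;E)\,dE\prec1 .\tag{22}$$

We use the following bound [18]. If an $n\times n$ Hermitian matrix $Y$ has independent centred Gaussian entries whose variances sum to at most $\sigma^2$ in each row, then

$$\langle\operatorname{tr}e^{sY}\rangle\le ne^{s^2\sigma^2/2},\qquad\operatorname{Prob}(\|Y\|>y)\le2ne^{-y^2/2\sigma^2}.\tag{23}$$

Let $N=t$. Overwhelmingly $\|H\|\le C\ell$. By Eq. (20), it is therefore enough to prove $\langle\|\phi\|\rangle\prec1$ for $\phi=(H-z)^{-1}e_0$ and $|E|\ge E_*$.

Write $H=V+O$, with $V$ diagonal and $O$ off-diagonal. Divide the ring into cells with lengths between $\ell^3$ and $2\ell^3$. Call a cell *exceptional* if it contains a site with $|V_x|>E_*/4$, or if $O$ restricted to it and its two neighbours has norm above $E_*/16$. For large $K$, Eq. (23) bounds the probability of this by $\ell^{-50}$.

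Cells at least three apart are independent. So, overwhelmingly, no run of $\ell^{50}$ cells contains more than $3\ell^2$ exceptional ones. Join exceptional cells that are less than $\ell^{44}$ sites apart into *clusters*. Each cluster has at most $C\ell^5$ sites. Let $\mathcal B$ be the union of the clusters.

By Eq. (23), the following also hold overwhelmingly:

- $\|O\|\le C\ell$;
- the part of $O$ joining distinct non-neighbouring cells has norm at most 1;
- $\|[\chi,O]\|\le C\ell r^{-1/2}$ for every $\chi=\min(1,\operatorname{dist}(\cdot,x)/r)$ with $x$ a site and $r\le t$ a positive integer.

Condition on $O$, on the set $\{x:|V_x|>E_*/4\}$, and on $V$ outside $\mathcal B$. The remaining $V_x$ are independent, with densities at most $CE_*$.

Outside $\mathcal B$, the matrix $H$ has norm at most $E_*/4+3E_*/16+1\le E_*/2$. The inverse $\Pi$ of $H-z$ on that set, extended by zero, thus has norm at most 1. Eliminating those sites gives $\|\phi\|\le1+C\ell\|\phi_{\mathcal B}\|$ and

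$$(V-z+\mathcal T)\phi_{\mathcal B}=j,\qquad\mathcal T=1_{\mathcal B}(O-O\Pi O)1_{\mathcal B},\qquad j=1_{\mathcal B}(1-O\Pi)e_0,$$

where $\operatorname{Im}\mathcal T\le0$.

By the commutator bound, the part of $\mathcal Te_x$ at distance at least $r$ from $x$ has norm at most $C\ell^3r^{-1/2}$. The same holds for $j$, with $x=0$. A dyadic shell of radius $r\ge\ell^{44}$ meets at most $Cr\ell^{-44}$ clusters. The Cauchy–Schwarz inequality on each shell gives, for every cluster $X$,

$$\sum_x|j_x|\le C\ell^4,\qquad\sum_{Y\ne X}\|\mathcal T_{YX}\|\le C\ell^5\cdot\ell^4\cdot\ell^{-22}=C\ell^{-13}.$$

We finish with an expansion of Aizenman–Molchanov type [19]. Let $\mathcal G$ be the inverse of $V-z+\mathcal T$ restricted to any union of clusters containing $X$. Then

$$\|\mathcal G1_X\|\le\Big(1+\sum_{Y\ne X}\|\mathcal G^{(X)}1_Y\|\,\|\mathcal T_{YX}\|\Big)\|\mathcal G_{XX}\| .$$

The bracket does not involve $V$ on $X$. By Eq. (8), the average of $\|\mathcal G_{XX}\|$ over those variables is at most $CE_*\ell^6\le\ell^7$. So the largest conditional mean $\mu$ of $\|\mathcal G1_X\|$, over all unions and all $X$, satisfies $\mu\le\ell^7(1+C\ell^{-13}\mu)$. Hence $\mu\le2\ell^7$, and the conditional mean of $\|\phi_{\mathcal B}\|$ is at most $\mu\sum_x|j_x|\prec1$. ∎

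**Proof of Theorem 1.** Fix $K$ as in (iv). We claim that

$$\eta^{1/2}I_{1/2}(t)\prec\int_{|E|\le E_*}\langle T\rangle\,dE\le\int_{|E|\le t}\langle\sqrt T\rangle\,dE\prec\eta^{1/2}I_{1/2}(t).\tag{24}$$

The first inequality follows from Theorem 2 and Eqs. (9) and (22). For the last, (ii) reduces us to $N=t$, where we integrate

$$\sqrt T\le(\gamma\eta)^{1/2}\sum_n\frac{|\psi_n(0)|}{|E_n-z|}.$$

Moreover, $T\le\gamma\operatorname{Im}F$, and $\int_{|E|>t}\langle\operatorname{Im}F\rangle\,dE\le Ct^{-2}$ because $\langle\|He_0\|^2\rangle\le C$. For the absorbing detector, Eq. (5) now gives

$$\mathcal N(t)\approx t^{1/2}I_{1/2}(t)\qquad(N\ge t).\tag{25}$$

We next prove Eq. (25) for repeated measurements, using the results above with $\gamma=1$. Let $\hat\mu=e_0^*(1-e^{i\tau(z-H)})^{-1}e_0$. By Eqs. (22) and (23) of [4], the generating function of the undetected states, in the variable $e^{i\tau z}$, is $(1-e^{i\tau(z-H)})^{-1}e_0/\hat\mu$.

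For real $x$, the function $|1-e^{i\tau(z-x)}|^{-2}$ is comparable to $\sum_{p\in\mathbb Z}|z+2\pi p/\tau-x|^{-2}$. Parseval's identity therefore shows that $\mathcal N(t)$ is comparable to $t\int_{\mathbb R}\langle T'\rangle\,dE$, where $T'=\operatorname{Im}F/|\hat\mu|^2$.

Since $\operatorname{Re}\hat\mu\ge\frac12+c\operatorname{Im}F$, we have $T'\le C\min(\operatorname{Im}F,\sqrt{\operatorname{Im}F})$. Equations (19) and (24) give the upper bound in Eq. (25).

For the lower bound, let $|E|\le E_*$. The partial fraction expansion of the cotangent gives

$$|\hat\mu|\le C+C\sum_{|p|\le\ell^2}|F(z+2\pi p/\tau)|+Ct\sum_{|E_n|>\ell}|\psi_n(0)|^2 .$$

The last term has mean at most $e^{-c\ell^2}$, by Eq. (23) and translation invariance. Also $\langle|F|\rangle_{00}\le C\ell$ at each argument. So overwhelmingly $\langle|\hat\mu|\rangle_{00}\prec1$.

With conditional probability at least $\frac12$ we then have both $|H_{00}|\le1$ and $|\hat\mu|\prec1$, which imply $T'\succ\operatorname{Im}\zeta/(1+|\zeta|)^2$. By Eq. (19), $\langle T'\rangle\succ\langle T\rangle$. Thus Eq. (25) holds for both detectors.

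It remains to remove the time average. Since $S_N$ is non-increasing, $S_N(t)\le C\mathcal N(t)/t$, which is the upper bound in Eq. (3).

Equation (24) says that $I_{1/2}(t)\approx\int_{|E|\le t}\langle\|Ge_0\|\rangle\,dE$. By Eq. (7), lowering $\eta$ reduces $\|Ge_0\|$ by at most a factor 3. Hence $I_{1/2}(t')\succ I_{1/2}(t)$, uniformly for $t\le t'\le t^2$. By Eq. (25), we can therefore choose $t'=\lceil t\ell^{C_1}\rceil$, with $C_1$ constant, so that $\mathcal N(t')\ge2e^2\mathcal N(t)$ whenever $N\ge t'$. Splitting the time integral at $t$ gives

$$\mathcal N(t')\le e^2\mathcal N(t)+\tfrac12t'S_N(t).$$

So $S_N(t)\ge\mathcal N(t)/t'$, which is the lower bound in Eq. (3). ∎

It is instructive to insert into Eq. (4) the dimensions predicted in the physics literature, which we do not prove. For weak multifractality $1-d_q$ is proportional to $q$ [1], and $\theta$ is one eighth of the classical value $1-d_2$. For strong multifractality both $d_{1/2}$ and $d_2$ tend to zero [10], so $\theta\to1/2$ while the classical value tends to 1. The bound $S_N(t)\succ t^{-1/2}$ needs no such input, since $I_{1/2}\ge1$.

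To summarize, in the unitary critical ensemble at any fixed $b$, the averaged first-return problem obeys a dynamical scaling law up to logarithms, and the moment it selects is $q=1/2$. The inverse-square decay of the variance enters from both sides. The upper bound (12) makes the transmission factorize at every scale, and the lower bound (15) couples a resonant level at that scale to both the detector and the bath.

**References**

[1] F. Evers and A. D. Mirlin, Rev. Mod. Phys. **80**, 1355 (2008).

[2] J. T. Chalker and G. J. Daniell, Phys. Rev. Lett. **61**, 593 (1988); J. T. Chalker, Physica A **167**, 253 (1990).

[3] V. E. Kravtsov, A. Ossipov, O. M. Yevtushenko and E. Cuevas, arXiv:1008.2694; V. E. Kravtsov, A. Ossipov and O. M. Yevtushenko, arXiv:1104.3872.

[4] F. A. Grünbaum, L. Velázquez, A. H. Werner and R. F. Werner, arXiv:1202.3903.

[5] F. Thiel, D. A. Kessler and E. Barkai, arXiv:1802.05504.

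[6] Y. V. Fyodorov, arXiv:cond-mat/0304671.

[7] S. E. Skipetrov and A. Sinha, arXiv:1709.06828.

[8] A. Ossipov and Y. V. Fyodorov, Phys. Rev. B **71**, 125133 (2005); J. A. Méndez-Bermúdez and T. Kottos, Phys. Rev. B **72**, 064108 (2005).

[9] M. Janssen, M. Metzler and M. R. Zirnbauer, arXiv:cond-mat/9810319.

[10] A. D. Mirlin, Y. V. Fyodorov, A. Mildenberger and F. Evers, arXiv:cond-mat/0603378.

[11] A. D. Mirlin and F. Evers, Phys. Rev. B **62**, 7920 (2000).

[12] P. von Soosten and S. Warzel, arXiv:1705.00923; J. Fan, F. Yang and J. Yin, arXiv:2604.12248.

[13] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).

[14] I. M. Lifshitz and V. Ya. Kirpichenkov, Sov. Phys. JETP **50**, 499 (1979); M. Ya. Azbel, Phys. Rev. B **28**, 4106 (1983).

[15] F. Wegner, Z. Phys. B **44**, 9 (1981).

[16] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Sections 5.2 and 8.7.

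[17] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, Commun. Contemp. Math. **19**, 1750028 (2017).

[18] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012), Theorem 4.1 and its proof.

[19] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).
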